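# Recovering the Information Discarded by the Distributed Newton Step

Claude

*Autonomous unpublished manuscript*

*Bartlett Identities, Cross-Worker Regression, and a Sharp 7/8 Frontier for Uncorrected Local Fits*

Working paper • January 2027 • Theoretical research note

## Abstract

In one-step distributed maximum likelihood, $K$ workers sharing $N$ observations report local estimates, then scores and Hessians at the average estimate. Newton's method uses only the sums of these messages. We ask how large $K$ may be if the coordinator uses the messages themselves. For smooth, correctly specified, fixed-dimensional i.i.d. models satisfying moment conditions, an explicit rule is first-order equivalent to centralized MLE for $K=o(N^{7/8})$, compared with $o(N^{3/4})$ for Newton's step. It needs no additional fit or communication and no knowledge of the model. A matching lower bound shows that no function of the same messages achieves a larger exponent uniformly over this class. Without correct specification the sharp exponent is $5/6$. Both frontiers extend to any fixed number of transmitted derivatives. Under correct specification, the same rule raises the sufficient exponents for half-block and quarter-block jackknife messages from $7/8$ and $11/12$ to $13/14$ and $19/20$.

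**Keywords:** maximum likelihood; distributed estimation; Bartlett identities; split-sample jackknife; lower bounds.

**JEL codes:** C13, C55, C63.

## 1. Introduction

A distributed estimator consists of a protocol, which says what the workers send, and a rule, which says what the coordinator does with it. Local bias limits the number of workers, and the usual remedy is to enlarge the protocol with more fits, more rounds or more derivatives. This leaves open whether the original messages were already sufficient.

Averaging local estimates attains the centralized rate up to $K\asymp N^{1/2}$ (Zhang et al., 2013). The risk bound of Huang and Huo (2019) for one added Newton step reaches $N^{3/4}$. Boucher and GPT-6.1 (2026) obtain $N^{7/8}$ by paying for either two more local fits or a second synchronization. Surrogate-likelihood methods contract linearly over repeated rounds (Jordan et al., 2019; Fan et al., 2023). Recent higher-order methods transmit third-derivative tensors (Montagnani et al., 2026; Zhang, 2026). One cubically convergent step from the raw average corresponds to the exponent $5/6$.

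Boucher and GPT-6.1 stress that their boundary belongs to one algorithm. We ask for the boundary that belongs to the *transcript*, the list of all messages received. For the uncorrected one-step protocol the answer is exactly $7/8$. The accuracy that they purchase with refits or a second round is already present in the first exchange, and no larger exponent can be extracted from it uniformly.

Two sources of information account for the gain. Each local MLE is a zero of its worker's score, so a regression across workers reveals derivatives that were never sent. The Bartlett identities also constrain those derivatives through cumulants of the messages. Each source supplies one relation between two unobserved tensors, and the relations combine to give the term that the update needs. The lower bound hides the next term behind the degree of freedom lost in a sample variance.

The ingredients have precedents. Berndt et al. (1974) use the second Bartlett identity to replace a Hessian. The higher identities (Bartlett, 1953; McCullagh, 1987) underlie the tests of Chesher et al. (1999). Lin and Lu (2019) aggregate by a regression across batches, using specially constructed messages. Liu and Ihler (2014) study optimal combination of local MLEs when the coordinator knows the full model. The lost degree of freedom is the phenomenon of Neyman and Scott (1948). We know of no earlier determination of the frontier of the one-step transcript.

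## 2. Model, messages, and the coordinator's rule

### 2.1 Protocol

Let $X_1,\dots,X_N$ be i.i.d., divided into $K$ blocks of size $m=N/K$. For a criterion $\ell(X;\theta)$ on $\Theta\subset\mathbb R^p$, let $L_k$ and $L_N$ be its block and pooled averages. Write $\widehat\theta_n$ for a maximizer based on $n$ observations.

Worker $k$ first sends $J_k$, one of the three statistics considered by Boucher and GPT-6.1:

$$
\widehat\theta_{k,m}\ \ (r=1),\qquad 2\widehat\theta_{k,m}-A_{k,2}\ \ (r=2),\qquad \tfrac83\widehat\theta_{k,m}-2A_{k,2}+\tfrac13A_{k,4}\ \ (r=3).
$$

Here $A_{k,j}$ averages the estimates on $j$ equal, nested parts of the block. The coordinator broadcasts $x=\theta^{(0)}=K^{-1}\sum_kJ_k$, projected onto $\Theta$ if necessary. Worker $k$ returns $\nabla L_k(x),\dots,\nabla^sL_k(x)$, or equivalently

$$
\phi_k(u)=\sum_{j=1}^s\frac1{j!}\nabla^jL_k(x)[u^j].
$$

Brackets denote tensor contraction. The usual protocol has $s=2$.

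### 2.2 Regularity

The criterion and the data distribution may depend on $N$. All bounds in the assumptions are uniform in $N$, and $p$ and $s$ are fixed. Write $\ell_j=\nabla^j\ell(X;\theta_0)$.

**Assumption 2.1 (Smoothness and moments).** The set $\Theta$ is fixed, compact and convex, and contains a ball of fixed radius about $\theta_0$. Moreover:

1. The criterion is smooth in $\theta$, and each $\sup_\Theta\|\nabla^j\ell\|$, $j\ge1$, has bounded moments of every order.
2. $\mathbb E\ell_1=0$, and the eigenvalues of $A=-\mathbb E\ell_2$ and $V=\operatorname{Var}\ell_1$ are bounded below by a positive constant.
3. For the sample sizes used, $\sqrt n(\widehat\theta_n-\theta_0)$ has bounded moments of every order.

**Assumption 2.2 (Bartlett identities).** For $1\le j\le s+2$,

$$
\mathbb E\,\nabla^j e^{\ell(X;\theta)-\ell(X;\theta_0)}\big|_{\theta=\theta_0}=0.
$$

This holds for correctly specified likelihoods that can be differentiated under the integral, including conditional likelihoods with an unknown covariate distribution. It implies $A=V$.

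### 2.3 The rule

Let $\kappa$ denote joint cumulants. For a random vector $B$ and a random scalar $C$, put

$$
\langle B\rangle_C=\sum_{j=0}^{s+1}\frac1{j!}\kappa(B,\underbrace{C,\dots,C}_{j}).
$$

This is the truncated expansion of $\mathbb E[Be^C]/\mathbb Ee^C$. For deterministic $x$, let $\phi$ be the one-observation version of $\phi_k$, and define

$$
\Psi_x(u)=\big[\langle\nabla\phi(0)\rangle_{-\phi(u)}\big]_{\le s+1}+\big[\langle\nabla\phi(u)\rangle_{\phi(u)}\big]_{s+1}. \tag{1}
$$

The subscripts select degrees in $u$. The coordinator performs three operations.

1. Form $\widehat\Psi$ by replacing each cumulant of order $j$ in (1) by $m^{j-1}$ times the corresponding empirical cumulant across workers.
2. Regress $\rho_k(x)=-\nabla\phi_k(J_k-x)$ by least squares on all monomials in $J_k-x$ of degree at most $s+1$. Let $\widehat\Gamma_j$ be the homogeneous part of degree $j$ of the fit.
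3. Return $x^+=x+\widehat u$, where

$$
\boxed{\widehat\Psi(\widehat u)+\widehat\Gamma_{s+1}(\widehat u)=0,\qquad\|\widehat u\|\le m^{-1/2}.} \tag{2}
$$

If the fit or the root is not uniquely defined, return $x$.

For $s=2$, write $g,H$ for the score and Hessian, with $g_u=g^\top u$ and $H_{uu}=u^\top Hu$. The fourth cumulants cancel, leaving

$$
\begin{aligned}
\Psi_x(u)={}&\mathbb Eg-\kappa(g,g_u)+\tfrac12\kappa(g,g_u,g_u)-\tfrac12\kappa(g,H_{uu})\\
&+\kappa(g,g_u,H_{uu})+\tfrac12\kappa(Hu,H_{uu})+\tfrac12\kappa(Hu,g_u,g_u).
\end{aligned} \tag{3}
$$

## 3. Two sources of untransmitted derivatives

Both sources involve the homogeneous polynomial

$$
\Gamma(u)=\frac{\mathbb E\ell_{s+2}[u^{s+1}]}{(s+1)!}+\frac{\kappa\big(\ell_{s+1}[u^s],\,\ell_1^\top V^{-1}Au\big)}{s!}.
$$

### 3.1 A cancellation from the Bartlett identities

**Lemma 3.1 (Population equation).** *Under Assumptions 2.1 and 2.2, with $\delta=\theta_0-x$,*

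$$
\Psi_x(\delta)+\Gamma(\delta)=O(\|\delta\|^{s+2}).
$$

*Proof.* The formal Taylor series of $\log\mathbb Ee^{\ell(\theta)-\ell(\theta_0)}$ vanishes through degree $s+2$. Taking its gradient and applying Taylor's theorem gives

$$
\langle\nabla\ell(\theta)\rangle_{\ell(\theta)-\ell(\theta_0)}=O(\|\theta-\theta_0\|^{s+2}). \tag{4}
$$

Put $c(u)=\kappa(\ell_1,\ell_{s+1}[u^{s+1}])/(s+1)!$. We use (4) twice.

First take $\theta=x$. In every $L^a$,

$$
\ell(x)-\ell(\theta_0)=-\phi(\delta)-\ell_{s+1}[\delta^{s+1}]/(s+1)!+O(\|\delta\|^{s+2}).
$$

The first bracket of (1), evaluated at $\delta$, is therefore $c(\delta)+O(\|\delta\|^{s+2})$.

Next take $\theta=\theta_0+u$ and extract degree $s+1$. The terms containing a derivative of order above $s$ are exactly $c(u)$ and the two terms of $\Gamma(u)$, since $A=V$. Hence the second bracket of (1), at base point $\theta_0$, equals $-c(u)-\Gamma(u)$. Moving the base point to $x$ changes its coefficients by $O(\|\delta\|)$. Adding the brackets cancels $c$. □

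### 3.2 Expansions of block statistics

Divide a block into its $2^{r-1}$ smallest cells. Let $\Xi$ collect the centered cell averages of the $\ell_j$, multiplied by $\sqrt m$. Write $\Xi=(S,D)$, where

$$
S_j=\sqrt m\,\{\nabla^jL_k(\theta_0)-\mathbb E\ell_j\}
$$

and $D$ contains the deviations of the cells from the block. Let $\mathbb E_*$ denote Gaussian expectation with the covariance of $\Xi$. Since $S$ and $D$ are uncorrelated, they are independent under $\mathbb E_*$.

Call a block statistic $Y$ *of parity $e$* if, for every $J$,

$$
Y=\sum_{j<J}m^{-j/2}\pi_j(\Xi)+O(m^{-J/2})\quad\text{in every }L^a,
$$

where $\pi_j$ is a polynomial of parity $e+j$ with bounded coefficients. Parities add under multiplication. Cumulants of $\Xi$ of order $j$ are $O(m^{1-j/2})$, so the moment–cumulant formula gives

$$
\mathbb EY=\begin{cases}\mathbb E_*\pi_0+O(m^{-1}),&Y\text{ even},\\ m^{-1/2}\mathbb E_*(\mathcal D\pi_0+\pi_1)+O(m^{-3/2}),&Y\text{ odd}.\end{cases} \tag{5}
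$$

Here $\mathcal D$ is a homogeneous third-order differential operator with bounded constant coefficients.

Repeated substitution in the Taylor-expanded score equation expresses each local estimate as a power series in $m^{-1/2}\Xi$. Assumption 2.1 bounds the remainders in every $L^a$. Boundary maximizers and the event $J_k\notin\Theta$ have probability smaller than every power of $1/m$, and do not affect these expansions. We set $\nabla L_k=0$ outside $\Theta$.

Consequently $Z=\sqrt m(J_k-\theta_0)$ is odd, with leading term $W=A^{-1}S_1$. Moments of sample means are polynomials in $1/n$, so the bias of $\widehat\theta_n$ expands in powers of $1/n$. The jackknife weights remove the first $r-1$ terms, and

$$
\theta^{(0)}-\theta_0=O_p(m^{-r}+N^{-1/2}). \tag{6}
$$

### 3.3 Regression across workers

**Proposition 3.2 (Recovered coefficients).** *Suppose Assumption 2.1 holds, $m\to\infty$, $m=O(K)$, and either $r=1$ or $s\le2$. For any possibly data-dependent $x$ with $\delta=\theta_0-x=O_p(m^{-1})$, coefficientwise,*

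$$
\widehat\Gamma_{s+1}=\Gamma+O_p\big(m^{-1}+\sqrt{m/K}\big).
$$

*If $r=1$, also $\widehat\Gamma_s(u)=\mathbb E\ell_{s+1}[u^s]/s!+O_p(m^{-1})$ coefficientwise.*

*Proof.* The regression space is translation invariant, so we may regress on polynomials in $Z_k$. Use the orthonormal Hermite basis $h=(h_\alpha)_{|\alpha|\le s+1}$ of the Gaussian law of $W$.

Let $M=\mathbb Eh(Z)h(Z)^\top$. By (5), entries of $M-I$ are $O(m^{-1})$ between equal parities and $O(m^{-1/2})$ between opposite parities. The same holds for $M^{-1}-I$. A block statistic $Y$ has fitted coefficients

$$
M^{-1}\mathbb E[h(Z)Y]+O_p(K^{-1/2}\|Y\|_{L^4}). \tag{7}
$$

If $Y$ has parity $e$, its coefficient on $h_\alpha$ is thus

$$
\mathbb E_*[h_\alpha(W)\pi_0]+O_p(m^{-1}+K^{-1/2})\ \text{ if }|\alpha|\equiv e,\qquad O_p(m^{-1/2})\ \text{ otherwise}. \tag{8}
$$

For arbitrary responses, Cauchy–Schwarz bounds the coefficients by $O_p(1)$ times the empirical root mean square.

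Decompose

$$
\rho_k(\theta_0)=\frac{\mathbb E\ell_{s+1}[(J_k-\theta_0)^s]}{s!}+m^{-(s+1)/2}(Y_k+Y_k'),
$$

where the expectation applies only to the tensor and $Y_k'=-m^{(s+1)/2}\nabla L_k(J_k)$. Taylor expansion shows that $Y_k$ has parity $s+1$ and leading term

$$
\frac{S_{s+1}[W^s]}{s!}+\frac{(\mathbb E\ell_{s+2})[W^{s+1}]}{(s+1)!}.
$$

Its Gaussian conditional expectation given $W$ is $\Gamma(W)$. By (8), its top-degree fit is $\Gamma+O_p(m^{-1}+K^{-1/2})$.

For $r=1$, $Y'_k$ vanishes except at boundary maximizers and is negligible. For $r>1$ and $s\le2$, Appendix A bounds its top-degree coefficients by $O_p(m^{-1}+\sqrt{m/K})$.

It remains to move the base point. With $x_t=\theta_0-t\delta$,

$$
\rho_k(x)-\rho_k(\theta_0)=\frac1{(s-1)!}\int_0^1\nabla^{s+1}L_k(x_t)[(J_k-x_t)^{s-1},\delta]\,dt.
$$

After multiplication by $m^{(s+1)/2}$, this is the sum of three terms:

- a polynomial in $Z_k$ of degree at most $s-1$, with coefficients common to all workers;
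- $S_{s+1,k}[Z_k^{s-1},\sqrt m\,\delta]/(s-1)!$;
- a remainder with root mean square $O_p(m\|\delta\|^2)=O_p(m^{-1})$.

The first is fitted exactly. The second is a statistic of parity $s$ multiplied by the common factor $\sqrt m\,\delta=O_p(m^{-1/2})$. By (8), it contributes $O_p(m^{-1})$ in degree $s+1$ and $O_p(m^{-1/2})$ in degree $s$. This proves the first assertion.

For $r=1$, the scaled terms together contribute $O_p(m^{-1/2})$ in degree $s$, which becomes $O_p(m^{-1})$ in the original units. Recentering the fit at $x$ changes that degree by $O_p(\|\delta\|)$. □

## 4. Attainable rate frontiers

**Lemma 4.1 (Error after one synchronization).** *Under the conditions of Proposition 3.2 and Assumption 2.2, if $x-\theta_0=O_p(d)$ with $d=O(m^{-1})$, then*

$$
x^+-\widehat\theta_N=O_p(d^{s+1}/m)+o_p(N^{-1/2}).
$$

*Proof.* Center the block derivatives at a deterministic $x$ and multiply them by $\sqrt m$. These variables and their $x$-gradients have bounded moments. Rosenthal's inequality and the Sobolev embedding $W^{1,2p}\subset C^0$ show that their empirical moments have error $O_p(K^{-1/2})$, uniformly in $x$ near $\theta_0$. We may therefore substitute a random $x$.

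An estimated cumulant of order $j\ge2$ has error

$$
O_p(m^{j/2-1}K^{-1/2})=O_p(m^{(j-1)/2}N^{-1/2}),
$$

and multiplies monomials of degree at least $j-1$. Hence the coefficients of $\widehat\Psi-\Psi_x$ in degree $i\ge1$ are $O_p(m^{i/2}N^{-1/2})$. The same uniform bound, applied to the pooled Hessian, shows that the constant term is $\nabla L_N(\theta_0)+O_p(dN^{-1/2})$.

Lemma 3.1 and Proposition 3.2 now give

$$
(\widehat\Psi+\widehat\Gamma_{s+1})(\delta)=\nabla L_N(\theta_0)+O_p(d^{s+1}/m)+o_p(N^{-1/2}).
$$

Both this value and $\delta$ are $O_p(m^{-1})$. On $\|u\|\le m^{-1/2}$, the Jacobian is uniformly $-A+o_p(1)$. The contraction theorem gives a unique root of (2) with probability tending to one, and $\widehat u-\delta$ is $(A^{-1}+o_p(1))$ times the displayed value. Finally, $\widehat\theta_N-\theta_0=A^{-1}\nabla L_N(\theta_0)+O_p(N^{-1})$. □

Let $\theta^{(q)}$ result from $q$ synchronizations, each broadcasting the previous output and reusing the $J_k$.

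**Theorem 4.2 (Equivalence to centralized MLE).** *Suppose Assumptions 2.1 and 2.2 hold, $m\to\infty$ and $m=O(K)$. Fix $q\ge1$ and $r\in\{1,2,3\}$, with $s\le2$ if $r>1$. Put*

$$
a=(s+1)^q(r+1/s)-1/s.
$$

*Then $\theta^{(q)}-\widehat\theta_N=O_p(m^{-a})+o_p(N^{-1/2})$. In particular,*

$$
\boxed{K=o\big(N^{1-1/(2a)}\big)\quad\Longrightarrow\quad\sqrt N(\theta^{(q)}-\widehat\theta_N)\xrightarrow{p}0.}
$$

*Proof.* Start from (6) and apply Lemma 4.1 with $d=m^{-a_j}+N^{-1/2}$. The condition $m=O(K)$ ensures $d=O(m^{-1})$. The orders satisfy $a_0=r$ and $a_{j+1}=(s+1)a_j+1$. □

**Proposition 4.3 (Without correct specification).** *Suppose Assumption 2.1 holds, $r=1$, $m\to\infty$ and $m=O(K)$. Replace the equation in (2) by*

$$
K^{-1}\sum_k\nabla\phi_k(\widehat u)+\widehat\Gamma_s(\widehat u)=0.
$$

*Then $\theta^{(1)}-\widehat\theta_N=O_p(m^{-s-1})+o_p(N^{-1/2})$.*

*Proof.* By Taylor's theorem and Proposition 3.2, the left side at $\delta$ equals $\nabla L_N(\theta_0)+O_p(m^{-s-1})$. Its Jacobian on the ball is $-A+o_p(1)$. Conclude as in Lemma 4.1. □

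**Remark 4.4 (Few workers).** The condition $m=O(K)$ excludes only small numbers of workers. When $K=o(N^{1/2})$, the coordinator can return the average.

**Example 4.5 (Exponential observations).** Let $\ell=\log\theta-\theta X$ with true rate one, and let $x=1-\delta$. Then $\mathbb Eg=\delta/(1-\delta)$, the second and third score cumulants are $1$ and $-2$, and $\Gamma(u)=-u^3$. By (3), the population equation is

$$
u+u^2+u^3=\frac{\delta}{1-\delta}.
$$

Its solution is $\delta+\delta^4+O(\delta^5)$, whereas the population Newton step is $\delta-\delta^2$.

## 5. The sharp boundary of the uncorrected transcript

**Theorem 5.1 (Converse).** *Fix $p,s\ge1$ and consider the protocol with $r=q=1$. Put $a=s+2$ for correctly specified likelihoods satisfying Assumptions 2.1 and 2.2. Put $a=s+1$ for criteria satisfying Assumption 2.1. There is a constant $C_s$ such that the following holds whenever $m\ge(\log N)^{C_s}$ and*

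$$
K/N^{1-1/(2a)}\to c\in(0,\infty].
$$

*The class contains two sequences of models such that no function of the transcript is first-order equivalent to $\widehat\theta_N$ under both. If $c=\infty$, none is $\sqrt N$-consistent under both.*

Together with Section 4, this identifies the sharp exponents as

$$
\boxed{1-\frac1{2(s+2)}\ \text{ under correct specification},\qquad 1-\frac1{2(s+1)}\ \text{ without it}.}
$$

### 5.1 Two models separated by one degree of freedom

It suffices to take $p=1$, since independent Gaussian location coordinates can be appended. Write $\theta=e^v$ with $v\in[-1,1]$. Derivatives in $v$ and $\theta$ determine one another. In the coordinate $v$, the broadcast point is

$$
\chi=\log\Big(K^{-1}\sum_ke^{\widehat v_k}\Big).
$$

Let $b=a-1$, let $\eta>0$ be small, and index the models by $\iota\in\{0,1\}$. Set

$$
w_j(v)=\eta m^{-(b-j)/2}v^j\quad(1\le j\le b),\qquad\alpha=1+\frac\iota{2m},\qquad\sigma=\eta m^{-b-1}.
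$$

*Likelihood case, $b=s+1$.* An observation has independent coordinates

$$
Y\sim\mathcal N(\mu,\tau^{-\iota}),\qquad G\sim\operatorname{Gamma}(\alpha-\iota/2,\ \text{rate }\tau),\qquad T_j\sim\mathcal N(\zeta_j,1)\quad(j<b).
$$

The functions of $v$ are defined by $\tau(0)=1$, $\zeta_j(0)=0$ and

$$
\tau'=-\lambda w_b,\qquad\zeta_j'=\lambda w_j,\qquad
\lambda=\frac{1-w_b'(\alpha/\tau-1)-\sum_{j<b}w_j'\zeta_j}{\tau^{-\iota}+\alpha w_b^2/\tau^2+\sum_{j<b}w_j^2}, \tag{9}
$$

together with $\mu=v-w_b(\alpha/\tau-1)-\sum_{j<b}w_j\zeta_j$. Differentiation gives $\mu'=\lambda\tau^{-\iota}$. The score is therefore

$$
\partial_v\ell=\lambda\Big[Y-v+\sum_{j<b}w_jT_j+w_b\Big\{G+\frac\iota2(Y-\mu)^2-1\Big\}\Big]. \tag{10}
$$

*General case, $b=s$.* Define the criterion by (10) with $\lambda=1$ and $\mu(v)=v$. Draw independent $Y\sim\mathcal N(v_0,1)$, $T_j\sim\mathcal N(0,1)$ and $G\sim\operatorname{Gamma}(\alpha-\iota/2,1)$.

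In both cases the block score depends only on

$$
\omega=\sqrt m\,(\bar Y,\bar T_1,\dots,\bar T_{b-1},Q-1),\qquad Q=\bar G+\frac\iota{2m}\sum_{i=1}^m(Y_i-\bar Y)^2.
$$

These coordinates are independent. Moreover, $mQ$ is Gamma with shape exactly $m$ in both models, because for $\iota=1$ the shapes add as $(m+1)/2+(m-1)/2$.

**Lemma 5.2 (Properties of the pair).** *For $\eta\le\eta_0$ and large $m$, the true values $v_0,v_1$ can be chosen so that the required assumptions hold uniformly and:*

1. *$\mathbb E_0e^{\widehat v_k}=1$ and $|v_1-v_0|\asymp\sigma$.*
2. *On $\|\omega\|\le\sqrt m/2$, the densities $f_\iota$ of $\omega$ satisfy*
$$
\|\nabla\log f_0\|\le C(1+\|\omega\|),\qquad|\log(f_1/f_0)|\le C\sigma(1+\|\omega\|)^2.
$$
3. *The functions $\lambda_\iota,\mu_\iota$ are analytic on $|v|\le2$, where $\lambda_\iota,\mu_\iota'=1+O(\eta)$ and*
$$
|\lambda_1/\lambda_0-1|\le C\eta|v|^s(m^{-1}+|v|^2),\qquad|\mu_\iota-v|\le C(m^{-1}+|v|)\sum_j|w_j|.
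$$

Appendix B verifies these statements.

### 5.2 Comparing the transcripts

**Proposition 5.3 (Transcript distance).** *Under the growth conditions of Theorem 5.1, the transcript laws $\Pi_0,\Pi_1$ satisfy, uniformly in $\eta\le\eta_0$,*

$$
\operatorname{TV}(\Pi_0,\Pi_1)\le C(\eta+m^{-1/2})\sqrt N\sigma+o(1).
$$

*Proof.* Put $\epsilon=\eta m^{-b/2}$ and $R=\log N$. We use coordinates $(z,\xi)\in\mathbb R\times\mathbb R^b$ with $|z|,\|\xi\|\le2R$. The symbol $\lesssim$ hides a factor $C(1+|z|+\|\xi\|)^C$, with $C$ depending only on $s$. Choose $C_s$ large enough that anything $\lesssim m^{-1/2}$ is uniformly $o(1)$.

*Step 1: make the local estimate a coordinate.* Let $\tilde\mu(t)=\sqrt m\,\mu_1(t/\sqrt m)$ and $y=z-\epsilon\sum_j\xi_jz^j$. Define

$$
\Omega_\iota(z,\xi)=\Big(y,\ \xi_1,\dots,\xi_{b-1},\ \xi_b-\frac{\iota}{2\sqrt m}\{y-\tilde\mu(z)\}^2\Big).
$$

When $\omega=\Omega_\iota(z,\xi)$, the block average of (10) vanishes at $z/\sqrt m$. Its derivative is $-1+O(\eta)$ on $[-1,1]$, so $\widehat v=z/\sqrt m$.

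Both maps are $C^1$-close to the identity. Lemma 5.2(3) and Cauchy's estimate show that $y-\tilde\mu(z)$ and its gradient are $\lesssim\epsilon$. Thus $\Omega_1-\Omega_0$ and its derivative are $\lesssim\epsilon^2/\sqrt m=\eta\sqrt m\,\sigma$. The densities $p_\iota=f_\iota(\Omega_\iota)\det D\Omega_\iota$ consequently satisfy

$$
|\log(p_1/p_0)|\lesssim\sigma+\eta\sqrt m\,\sigma,\qquad\|\nabla\log p_0\|\lesssim1. \tag{11}
$$

Gaussian and Gamma tail bounds give each of them mass $1-o(N^{-1})$ on $\{|z|\le R,\|\xi\|\le R/2\}$.

*Step 2: match the derivative messages exactly.* Let

$$
F(t)=z-t+\epsilon\sum_{j\le b}\xi_j(t^j-z^j).
$$

At $v=t/\sqrt m$, the block scores multiplied by $\sqrt m$ are $\lambda_0F(t)$ in model 0 and

$$
\lambda_1\Big[F(t)+\frac{\epsilon t^b}{2\sqrt m}\big\{(y-\tilde\mu(t))^2-(y-\tilde\mu(z))^2\big\}\Big]
$$

in model 1. Both terms in the bracket vanish at $t=z$. By Lemma 5.2(3), or by $\lambda_1=\lambda_0$ in the general case, the model-1 expression equals

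$$
\lambda_0\big[F(t)+\epsilon m^{-1/2}t^s(t-z)B(t)\big].
$$

Here $B$ is analytic on $|t|\le2$, with $|B|+\|\partial_\xi B\|\lesssim1$.

Fix $|\chi|\le\chi_N:=m^{1/4}N^{-1/2}$, so that $|\sqrt m\chi|\le1$ for large $N$. The polynomials $(t^j-z^j)/(t-z)$, $1\le j\le s$, are monic of degrees $0,\dots,s-1$. Hence there are unique $\psi_1,\dots,\psi_s$ for which

$$
\sum_{j\le s}\psi_j\frac{t^j-z^j}{t-z}
$$

is the Taylor polynomial of degree $s-1$ of $m^{-1/2}t^sB(t)$ at $t=\sqrt m\chi$. Set $\psi_j=0$ for $j>s$. Every Taylor coefficient retains a factor $\sqrt m\chi$, so

$$
\|\psi\|+\|\partial_\xi\psi\|\lesssim\chi_N.
$$

By construction, the complete model-1 message at $(z,\xi)$ equals the model-0 message at $(z,\xi+\psi)$.

On $\mathcal B=\{|z|,\|\xi\|\le R\}$, define $\tilde p^\chi=p_0(z,\xi+\psi)\det(I+\partial_\xi\psi)$. Then (11) gives, uniformly in $|\chi|\le\chi_N$,

$$
|\log(\tilde p^\chi/p_1)|\lesssim\gamma:=\sigma+\eta\sqrt m\,\sigma+\chi_N. \tag{12}
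$$

*Step 3: allow the broadcast point to be random.* The point $\chi$ depends only on $z_1,\dots,z_K$, which Step 2 leaves unchanged. Restrict the densities $\prod_k\tilde p^\chi$ and $\prod_kp_1$ to $\mathcal B^K\cap\{|\chi|\le\chi_N\}$. Their images under the model-1 transcript map are dominated by $\Pi_0$ and $\Pi_1$, respectively. By data processing, the Hellinger affinity of the transcript laws is at least

$$
\int_{|\chi|\le\chi_N}\prod_k\mathfrak a(z_k)\,dz,\qquad
\mathfrak a(z)=\mathbf 1_{|z|\le R}\inf_{|\chi|\le\chi_N}\int_{\|\xi\|\le R}\sqrt{p_1\tilde p^\chi}\,d\xi.
$$

The map $\xi\mapsto\xi+\psi$ is injective on the ball of radius $R$. Its image lies between the balls of radii $R/2$ and $2R$. The identity $2\sqrt{fg}=f+g-(\sqrt f-\sqrt g)^2$, the bound (12) and the bounded moments of $p_1$ therefore give

$$
\int\mathfrak a\ge1-C\gamma^2-o(N^{-1}).
$$

By Cauchy–Schwarz, $\mathfrak a$ is at most the geometric mean of the two $z$-marginals. Removing the restriction on $\chi$ thus costs at most $\mathbb P_0(|\chi|>\chi_N)^{1/2}$. This tends to zero, since under model 0 the raw average has mean one and variance $O(N^{-1})$.

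The affinity is at least $1-CK\gamma^2-o(1)$, so the total variation distance is at most $C\sqrt K\gamma+o(1)$. Finally,

$$
\sqrt K\gamma=(\eta+m^{-1/2})\sqrt N\sigma+m^{-1/4}.\qquad\square
$$

*Proof of Theorem 5.1.* Put $\Lambda=\sqrt Nm^{-a}$. The scaled separation is $\Delta=\sqrt N|e^{v_1}-e^{v_0}|\asymp\eta\Lambda$.

If $c=\infty$, then $\Lambda\to\infty$. Choose $\eta=\min(\Lambda,m)^{1/4}/\Lambda$. Now $\Delta\to\infty$ while $\operatorname{TV}(\Pi_0,\Pi_1)\to0$, which excludes $\sqrt N$-consistency under both models.

If $c<\infty$, then $\Lambda\to c^a$. Fix $\eta$ small enough that $\Delta\le1$. An estimator equivalent to $\widehat\theta_N$ under both models is asymptotically normal about each true value, with scaled variance bounded above and below. Its probabilities of falling below $e^{v_0}$ then differ by at least $c'\Delta-o(1)$, with $c'>0$ independent of $\eta$. Proposition 5.3 bounds this difference by $C\eta\Delta+o(1)$. For small $\eta$ this is a contradiction. □

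**Remark 5.4 (A known likelihood with unknown design).** Treat $(\iota,\eta,m^{-1/2})$ as a covariate observed by the workers. The likelihood pairs then belong to one fixed conditional model. The converse therefore applies even when the coordinator knows the conditional likelihood, provided the covariate distribution is unknown and may vary with $N$.

## 6. Costs and comparison of exponents

**Table 1.** Exponents $\alpha$ in $K=o(N^\alpha)$ after one synchronization. Stars mark exponents proved sharp.

| Local message | Fits per worker | Derivatives sent | Newton step | Rule (2), correct specification | Proposition 4.3 |
|---|---|---|---|---|---|
| Raw MLE | 1 | Score | n/a | 5/6\* | 3/4\* |
| Raw MLE | 1 | Score, Hessian | 3/4 | **7/8\*** | 5/6\* |
| Half-block | 3 | Score | n/a | 9/10 | n/a |
| Half-block | 3 | Score, Hessian | 7/8 | **13/14** | n/a |
| Quarter-block | 7 | Score | n/a | 13/14 | n/a |
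| Quarter-block | 7 | Score, Hessian | 11/12 | **19/20** | n/a |

With half-block messages, $2p$ numbers per worker give a larger exponent than Newton's method obtains from $2p+p(p+1)/2$. After $q$ rounds, Newton's bias order is $2^qr$. Theorem 4.2 gives $2^q(r+1)-1$ with scores alone and $3^q(r+\frac12)-\frac12$ with Hessians.

The added cost falls on the coordinator, which stores the messages, computes their cumulants and fits a regression with $\binom{p+s+1}{s+1}$ columns.

## 7. Limitations and open questions

The rule needs individual messages from identically distributed blocks. It is unavailable when secure aggregation reveals only their sums. The dimension is fixed, and we have not minimized the smoothness or moment requirements.

The converse concerns uniform validity, since the two models vary with $N$. It also fixes the broadcast point as the raw average. It does not cover other broadcast rules, repeated rounds, or a coordinator who knows the entire data distribution as a function of $\theta$.

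For jackknife messages we prove sufficiency only. The variation of $J_k$ reflects several sample sizes, so the exponent of the half-block transcript may exceed $13/14$.

## 8. Conclusion

Under the stated regularity conditions, the uncorrected score-and-Hessian transcript has sharp exponent $7/8$ for correctly specified likelihoods and $5/6$ for general criteria. For this family of protocols, correct specification is worth exactly one transmitted derivative. The exchange rate between refits and synchronizations therefore depends on the coordinator's rule as well as on the protocol.

## Statements

All results are analytical. No simulations or timing experiments were performed, and no claim is made about finite-sample performance.

## A. The jackknife term in the regression

Averaging over the parts of a partition removes all terms linear in $D$, and the jackknife weights sum to one. Every term in the series for $J_k-\widehat\theta_{k,m}$ therefore has degree at least two in $D$. Since the local score vanishes at $\widehat\theta_{k,m}$,

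$$
m\nabla L_k(J_k)=P_2(D)+m^{-1/2}P_3(S,D)+\cdots,
$$

$$
Z=W+m^{-1/2}\{Z'(S)+Z''(D)\}+\cdots.
$$

The first statistic is even. The polynomials $P_2,Z',Z''$ are quadratic, and $P_3$ has degree at most one in $S$. Put $\widetilde P=P_2-\mathbb E_*P_2$ and $U=m\nabla L_k(J_k)-\mathbb E_*P_2$. Up to a constant absorbed by the intercept, $Y'_k=-m^{(s-1)/2}U$.

For $s=1$, Gaussian independence of $D$ and $W$, together with (8), proves the required bound.

For $s=2$, equation (5) gives $\mathbb E[h_\alpha(Z)U]=O(m^{-1})$ for even $|\alpha|$ and $O(m^{-1/2})$ for odd $|\alpha|$. When $|\alpha|=3$, the coefficient of $m^{-1/2}$ is

$$
\mathbb E_*\Big[\mathcal D\{h_\alpha(W)\widetilde P\}+h_\alpha(W)P_3+\widetilde P\,\nabla h_\alpha(W)^\top(Z'+Z'')\Big].
$$

Each term vanishes:

- In the first, fewer than three derivatives on $h_\alpha$ leave a factor of mean zero. Three derivatives leave the independent centered factor $\widetilde P$.
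- In the second, $\mathbb E_*[P_3\mid W]$ has degree at most one.
- In the third, use $\mathbb E_*\widetilde P=0$ for $Z'$ and $\mathbb E_*\nabla h_\alpha(W)=0$ for $Z''$.

Thus $\mathbb E[h_\alpha(Z)U]=O(m^{-3/2})$ in degree three. The parity bounds on $M^{-1}-I$ give the same order for the degree-three entries of $M^{-1}\mathbb E[h(Z)U]$. Multiplying (7) by $\sqrt m$ yields $O_p(m^{-1}+\sqrt{m/K})$. □

## B. Proof of Lemma 5.2

*Analytic bounds.* For small $\eta$, Picard iteration solves (9) on a neighborhood of the complex disc $|v|\le2$, uniformly in $m$. The solution satisfies

$$
\lambda=1+O(\eta),\qquad\tau-1=O(\eta|v|^{b+1}),\qquad\zeta_j=O(|vw_j|).
$$

These give the bounds on $\mu$. Let $E(v)=\max_{|v'|\le|v|}|\lambda_1(v')-\lambda_0(v')|$. Integrating (9) gives

$$
|\tau_1-\tau_0|\le|vw_b|E(v),\qquad|\zeta_{j,1}-\zeta_{j,0}|\le|vw_j|E(v). \tag{13}
$$

Subtracting the two formulas for $\lambda$ yields

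$$
E(v)\le C\eta\{|v|^{b-1}/m+|v|^{b+1}+E(v)\}.
$$

Absorbing the last term proves (3) of the lemma in the likelihood case. In the general case it is immediate.

*Regularity.* Derivatives of the criterion are bounded by quadratic polynomials in $(Y,G,T)$. Suppose the sample averages of $Y,Y^2,G,T_j$ lie within one of their means. The score then has derivative $-1+O(\eta)$ on $[-1,1]$, so $|\widehat v-v_\iota|$ is at most twice the absolute score at $v_\iota$. The complementary event has probability smaller than every power of the reciprocal sample size. The score variance is $1+O(\eta)$. This proves Assumption 2.1, also in the coordinate $\theta=e^v$. The Gaussian–Gamma densities can be differentiated under the integral, which gives Assumption 2.2.

*Choice of $v_0$.* For $v_0\in[-1/m,0]$, the score equation gives $\mathbb E_0|\widehat v-\bar Y|^2=O(\eta^2m^{-2})+o(m^{-2})$. Also $\bar Y$ is Gaussian with mean $v_0+O(\eta/m)$ and variance $1/m$. Hence

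$$
\mathbb E_0e^{\widehat v}=1+v_0+\frac1{2m}+O(\eta/m)+o(1/m).
$$

The left side is continuous in $v_0$, so it equals one at some $v_0\in[-1/m,-1/(4m)]$.

*General case.* The model-1 population equation is

$$
v_0-v+w_b(v)\Big\{\frac1{2m}+\frac{(v-v_0)^2}2\Big\}=0.
$$

Its root satisfies $|v_1-v_0|\asymp\sigma$, and $f_1=f_0$.

*Likelihood case.* For $|v|\le2/m$ we have $E(v)=O(\eta m^{-b})$ and $w_j(v)=O(m^{-3/2})$. By (13),

$$
\mu_1(v_0)-\mu_0(v_0)=-(1+o(1))\frac{\eta v_0^b}{2m}.
$$

Choose $v_1$ so that $\mu_1(v_1)=\mu_0(v_0)$. Then $|v_1-v_0|\asymp\sigma$.

At the two true values, the means of $Y$ agree and its variances differ by $O(\sigma)$. By (9) and (13), the means of $T_j$ and the Gamma rates differ by $O(\sigma m^{-3/2})$. Both rates are $1+O(\sigma)$. Substitution in the Gaussian densities and the Gamma density of shape $m$ gives the log-ratio bound in part (2). Direct differentiation gives the gradient bound in both cases. □
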